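# Querying Circumscribed Existential Rules: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only unary predicates are minimized or fixed, evaluating unions of conjunctive queries (UCQs) under circumscription is 2ExpTime-complete in the description logic $\mathcal{ALCHIO}$ and Tower-complete in the guarded fragment. We determine where these two behaviors end. The *shape* of an existential rule consists of its frontier and the hypergraph of its body. Under the same restriction to unary predicates, we classify every language that extends the linear rules by a set of admitted shapes. (U)CQ evaluation is 2ExpTime-complete if all frontiers are cliques and all bodies are Berge-acyclic, Tower-complete if all frontiers are cliques but some body has a cycle, and undecidable otherwise. Data complexity splits at the same places. With one fixed predicate, UCQ evaluation is undecidable even for a single rule that is non-recursive, sticky, and weakly guarded. For unrestricted rules, it is $\Pi^0_2$-complete.

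## 1 Introduction

Existential rules are, next to description logics (DLs), the main formalism for ontology-mediated querying. They admit predicates of any arity, and many decidable classes are known. These include linear and guarded rules (Calì, Gottlob, and Lukasiewicz 2012), frontier-guarded rules (Baget et al. 2011), and weakly guarded, sticky, and weakly acyclic rule sets (Calì, Gottlob, and Kifer 2013; Calì, Gottlob, and Pieris 2012; Fagin et al. 2005). All of them are monotonic. Circumscription adds defaults and closed-world reasoning by keeping only the models in which selected predicates are minimal. Minimizing or fixing binary predicates causes undecidability already in DLs (Bonatti, Lutz, and Wolter 2009), so throughout this paper only unary predicates are minimized or fixed.

Lutz, Manière, and Nolte (2023) proved that evaluating conjunctive queries (CQs) and their unions (UCQs) on circumscribed $\mathcal{ALCHIO}$ knowledge bases is 2ExpTime-complete. They asked about existential rules and expected decidability to persist. Lutz and Manière (2024) confirmed this for guarded rules, but found the problem to be Tower-complete. Two questions remain. Which feature of rules makes the complexity non-elementary, and how far does decidability reach?

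We answer both for all languages that contain the linear rules and are defined by the *shapes* of their rules. A shape records which variables occur together in a body atom and which belong to the frontier, that is, also occur in the head. It is *clique-guarded* if any two frontier variables share a body atom, and *acyclic* if the incidence graph of its variables and atoms is a forest. Our main result is that these two properties determine the complexity, as shown in Table 1.

| Admitted shapes | All clique-guarded and acyclic | All clique-guarded, one cyclic | One not clique-guarded |
|---|---|---|---|
| *Example* | $R(x,y,z)\wedge A(y)\to S(x,z)$ | $R(x,y)\wedge S(x,y)\to T(x,y)$ | $A(x)\wedge B(y)\to R(x,y)$ |
| *Combined complexity* | 2ExpTime-c. (Thm. 2, 3) | Tower-c. (Thm. 4, 5) | undecidable (Thm. 6) |
| *Data complexity* | ExpTime-c. (Thm. 2, 3) | elementary, no uniform bound (Thm. 4, 5) | undecidable (Thm. 6) |

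*Table 1: (U)CQ evaluation for linear rules extended with a set of shapes.*

The upper bounds admit disjunction and negative constraints, while the lower bounds use neither. The first column therefore contains $\mathcal{ALCHI}$. It extends the 2ExpTime bound from DLs to arbitrary arity, and no further shape can be added. In particular, intersections of binary relations suffice to make linear rules as hard as the whole guarded fragment.

The undecidability proof also covers classes that are not defined by shapes. With one fixed predicate, it applies to a single rule that is non-recursive, weakly acyclic, sticky, and weakly guarded. Finally, we show that evaluation for unrestricted rules is $\Pi^0_2$-complete and thus not even semi-decidable.

Some proofs are deferred to the appendix.

**Related Work.** Our 2ExpTime upper bound generalizes the core lemma and the mosaic procedure of Lutz, Manière, and Nolte (2023). The Tower upper bound follows the cloning and stabilization argument of Lutz and Manière (2024), combined with a finite model theorem of Bárány, ten Cate, and Segoufin (2015). Lutz and Manière also constrain existential witnesses by minimized predicates and complemented relations, as we do. Their non-elementary lower bound is stated for guarded rules, while ours holds for linear rules plus any one cyclic shape.

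Benedikt et al. (2016) obtain ExpTime-hard data complexity for inclusion dependencies with closed relations, which is the closest predecessor of Theorem 3. Berge-acyclic bodies were used by Amarilli and Benedikt (2015) to combine rules with DLs under the classical semantics. Morak (2021) showed that sticky rules become undecidable with disjunction. In Section 5, minimization plays the role of disjunction, and a fixed predicate removes the need for recursion.

## 2 Preliminaries

Predicates have positive arity, and we only interpret those that occur in the input. A *database* $D$ is a non-empty finite set of facts, and $\mathsf{ind}(D)$ is its set of constants. We adopt standard names, so the domain $\Delta^{\mathcal I}$ of an interpretation $\mathcal I$ contains $\mathsf{ind}(D)$. Its other elements are *anonymous*.

A *rule* has the form $\varphi\to\psi_1\vee\dots\vee\psi_m$ with $m\ge0$. The *body* $\varphi$ and the $\psi_i$ are non-empty conjunctions of atoms without constants or equality. The body may use atoms $\top(x)$, which hold for all elements. Body variables are quantified universally. **All other variables are quantified existentially, and we omit the quantifiers.** The *frontier* consists of the body variables that occur in the head. A rule is *linear* if its body is one atom, and *plain* if $m=1$ and $\top$ is not used.

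An *ontology* $\Sigma$ is a finite set of rules, and a *knowledge base* is a pair $\mathcal K=(\Sigma,D)$. A *match* of a conjunction of atoms is a homomorphism into an interpretation. Queries are Boolean, since answer tuples can be marked in $D$ by fresh unary predicates.

A *circumscription pattern* $\mathsf{CP}$ declares each unary predicate *minimized*, *fixed*, or *varying*, and provides a strict partial order $\prec$ on the minimized ones. All other predicates vary. We write $\mathcal J<\mathcal I$ if

1. $\mathcal I$ and $\mathcal J$ have the same domain and agree on the fixed predicates;
2. for every minimized $P$ with $P^{\mathcal J}\not\subseteq P^{\mathcal I}$, some $Q\prec P$ has $Q^{\mathcal J}\subsetneq Q^{\mathcal I}$;
3. some minimized $P$ has $P^{\mathcal J}\subsetneq P^{\mathcal I}$ and $Q^{\mathcal J}=Q^{\mathcal I}$ for all $Q\prec P$.

If $\prec$ is total, Points 2 and 3 say that the first minimized predicate on which the two differ is a proper subset in $\mathcal J$. A model $\mathcal I$ of $\mathcal K$ is *minimal* if there is no model $\mathcal J<\mathcal I$. A *countermodel* for a query $q$ is a minimal model that falsifies $q$. *Evaluation* is the problem of deciding, given $\mathcal K$, $\mathsf{CP}$, and $q$, that no countermodel exists. For data complexity, $\Sigma$, $\mathsf{CP}$, $q$, and the signature are fixed. Tower is the class of problems solvable in time bounded by a tower of twos of elementary height (Schmitz 2016).

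The *type* $\mathsf{tp}_{\mathcal I}(d)$ is the set of unary predicates that hold at $d$. We write $\nu$ for the number of possible types. We will often use that whether $\mathcal J<\mathcal I$ holds depends only on the set of *type pairs* $(\mathsf{tp}_{\mathcal I}(d),\mathsf{tp}_{\mathcal J}(d))$.

**Definition 1.** The *shape* of a rule is the bipartite graph that links each body atom to its variables, with the frontier variables marked, up to isomorphism. It is *acyclic* if this graph is a forest. It is *clique-guarded* if any two marked variables have a common neighbor. For a set $\mathfrak S$ of shapes, $\mathcal L(\mathfrak S)$ consists of the ontologies in which every rule is linear or has a shape in $\mathfrak S$.

Two atoms that share two variables already form a cycle. A rule may in effect use any subset of the marked variables as its frontier, since we can pad its head with an atom over a fresh varying predicate.

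**Example 1.** Let $\mathsf{Ships}(w,p,c)$ say that warehouse $w$ ships product $p$ to country $c$, and consider

$$
\begin{aligned}
\mathsf{Ships}(w,p,c)\wedge\mathsf{Contains}(p,s)\wedge\mathsf{Toxic}(s)&\to\mathsf{Inspected}(w,p)\vee\mathsf{Ab}(w)\\
\mathsf{Ships}(w,p,c)\wedge\mathsf{Banned}(p,c)&\to\mathsf{Ab}(w)\\
\mathsf{Ships}(w,p,c)\wedge\mathsf{Owns}(o,w)&\to\mathsf{ExportsTo}(o,c).
\end{aligned}
$$

With $\mathsf{Ab}$ minimized, the first rule says that toxic shipments are normally inspected. Its shape is acyclic and clique-guarded. The second shape is clique-guarded and cyclic. The third is not clique-guarded.

**Theorem 1.** *Let $\mathfrak S$ be a set of shapes. CQ evaluation and UCQ evaluation for circumscribed ontologies from $\mathcal L(\mathfrak S)$ behave as follows.*

1. *If all shapes in $\mathfrak S$ are clique-guarded and acyclic, they are 2ExpTime-complete in combined complexity and ExpTime-complete in data complexity.*
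2. *If all are clique-guarded and one is cyclic, they are Tower-complete in combined complexity. The data complexity is always elementary, and for every $k$ it is $k$-ExpTime-hard for some ontology, pattern, and query.*
3. *Otherwise they are undecidable, even for a fixed ontology, pattern, and query.*

*All lower bounds use only plain rules.*

The theorem follows from Theorems 2 to 6 and the next lemma, which transfers the lower bounds from UCQs to CQs. It adapts the truth table technique of Gottlob and Papadimitriou (2003).

**Lemma 1.** *On databases with at least two constants, UCQ evaluation reduces in polynomial time to CQ evaluation. The reduction adds only plain linear rules and one minimized predicate, and the new ontology, pattern, and query do not depend on the database.*

## 3 Between Linear and Acyclic Rules

We begin with the upper bounds for the first case.

**Theorem 2.** *For ontologies whose rules have acyclic and clique-guarded shapes, UCQ evaluation is in 2ExpTime w.r.t. combined complexity and in ExpTime w.r.t. data complexity.*

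### 3.1 Fundamental Observations

A rule is *simple* if its body consists of one atom that contains the frontier, called the *guard*, and any number of unary atoms. The latter may use variables outside the guard.

**Lemma 2.** *An ontology as in Theorem 2 can be converted in polynomial time into a set of simple rules, using fresh unary predicates, such that the models of the former are exactly the reducts of the models of the latter.*

If the fresh predicates vary, this does not affect evaluation. So assume that all rules are simple, and let $\ell\ge1$ bound the number of variables in a rule. A *type assignment* is a domain with a type for each element. For interpretations or type assignments, write $\mathcal I\approx_k\mathcal J$ if

- every constant has the same type in both, and
- for every type, the numbers of its anonymous instances are equal or both at least $k$.

**Lemma 3.** *If $\mathcal I$ is a model of $\mathcal K$, then every type assignment $\mathcal J_0\approx_\ell\mathcal I$ can be expanded to a model of $\mathcal K$.*

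*Proof.* Call a tuple $\bar a$ of $\mathcal I$ *similar* to a tuple $\bar b$ of $\mathcal J_0$ if $a_i\mapsto b_i$ is a well-defined injection that preserves types, fixes constants, and maps anonymous elements to anonymous ones. Put $\bar b\in R^{\mathcal J}$ iff some tuple in $R^{\mathcal I}$ is similar to $\bar b$. Then $\mathcal J$ has the prescribed types and satisfies $D$.

Consider a match of a rule body in $\mathcal J$ that maps the guard to $R(\bar b)$, and choose $\bar a\in R^{\mathcal I}$ similar to $\bar b$. Variables outside the guard occur only in unary atoms, and both interpretations realize the same types. Thus $\bar a$ extends to a match of the body in $\mathcal I$. Let $\bar a'$ be witnesses for a disjunct of the head. The tuple $\bar a\bar a'$ has at most $\ell$ distinct elements, so it is similar to some $\bar b\bar b'$. Similarity passes to subtuples, and hence $\bar b'$ witnesses the same disjunct in $\mathcal J$. ∎

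It follows that minimality only depends on counting types up to an exponential threshold. Set $k=\ell\nu$.

**Lemma 4 (Core Lemma).** *Let $\mathcal I\approx_k\mathcal J$ be models of $\mathcal K$. If $\mathcal I$ is minimal, then so is $\mathcal J$.*

*Proof.* Suppose that $\mathcal J'<\mathcal J$ is a model. Let $n_{t,t'}$ be the number of anonymous elements that have type $t$ in $\mathcal J$ and $t'$ in $\mathcal J'$. We assign new types to the elements of $\mathcal I$. Constants receive their types from $\mathcal J'$.

Consider the anonymous instances of a type $t$. If $\mathcal I$ and $\mathcal J$ have equally many, copy the new types along a bijection. Otherwise both have at least $\ell\nu$. For each $t'$, give type $t'$ to $\min(n_{t,t'},\ell)$ of the instances in $\mathcal I$. Give all remaining instances a type $t'$ with $n_{t,t'}\ge\ell$, which exists by the pigeonhole principle.

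The resulting assignment is $\approx_\ell\mathcal J'$, so it expands to a model $\mathcal I'$ by Lemma 3. The type pairs of $(\mathcal I,\mathcal I')$ are those of $(\mathcal J,\mathcal J')$. Hence $\mathcal I'<\mathcal I$, a contradiction. ∎

### 3.2 Upper Bounds

The algorithm iterates over all type assignments $C$ with at most $k$ anonymous instances of each type, up to renaming anonymous elements. Let $\Theta$ be the set of types with exactly $k$ anonymous instances in $C$. We test whether

- (I) some model of $\mathcal K$ falsifies $q$, contains $C$ with the given types, and has only types from $\Theta$ outside $C$;
- (II) $C$ can be expanded to a minimal model of $\mathcal K$.

If both hold, the two models are related by $\approx_k$, and the first is a countermodel by Lemma 4. Conversely, given a countermodel, let $C$ consist of the constants and $k$ anonymous instances of each type, or all of them if there are fewer. Then (I) holds, and (II) follows from Lemmas 3 and 4.

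We test (II) by enumerating all pairs of interpretations over $C$. For (I), we use mosaics. Assume that the CQs in $q$ share no variables. For a non-empty subset $p$ of a CQ $q_0$ in $q$, let $\partial p$ be the set of variables that $p$ shares with $q_0\setminus p$. A *piece over* a set $Z$ is a pair $(p,f)$ with $f:\partial p\to Z$. Fix $\ell$ *names* outside $C$.

**Definition 2.** A *mosaic* is a pair $(\mathcal B,S)$. The domain of the interpretation $\mathcal B$ consists of $C$, with its given types, and some names, with types from $\Theta$. The set $S$ consists of pieces over $\Delta^{\mathcal B}$ and satisfies:

1. $(q_0,\emptyset)\notin S$ for every CQ $q_0$ in $q$.
2. Let $p=p_0\uplus\dots\uplus p_m$, where $p_0$ may be empty and $m\geq 0$. Let $f$ map $\mathsf{var}(p_0)\cup\partial p_1\cup\dots\cup\partial p_m$ to $\Delta^{\mathcal B}$. If $f$ matches $p_0$ in $\mathcal B$ and $(p_j,f|_{\partial p_j})\in S$ for all $j\ge1$, then $(p,f|_{\partial p})\in S$.

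A mosaic $(\mathcal B,S)$ is *good* in a set of mosaics if every match $g$ of a rule body in $\mathcal B$ has a *successor* $(\mathcal B',S')$ in that set. With $Z$ the union of $C$ and the $g$-image of the frontier, this means that

- $Z\subseteq\Delta^{\mathcal B'}$, with the same types as in $\mathcal B$;
- $\mathcal B'$ satisfies the head of the rule under $g$;
- every piece over $Z$ that is in $S'$ is also in $S$.

Starting from all mosaics, we repeatedly remove those that are not good.

**Lemma 5.** *Condition (I) holds iff a mosaic $(\mathcal B,S)$ with $\mathcal B\models D$ remains.*

Let $n$ be the size of $\Sigma$, $q$, and the signature. There are $(|C|+\ell)^{O(n)}$ possible atoms and pieces, so both tests take time $2^{(|C|+\ell)^{O(n)}}$. Moreover, $|C|\le|\mathsf{ind}(D)|+\ell\nu^2$ and $\nu\le2^n$, and there are at most $\nu^{|\mathsf{ind}(D)|}(k+1)^\nu$ choices of $C$. This proves Theorem 2.

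### 3.3 Lower Bounds

**Theorem 3.** *For plain linear rules, UCQ evaluation is 2ExpTime-hard w.r.t. combined complexity and ExpTime-hard w.r.t. data complexity. One minimized predicate suffices, and none needs to be fixed.*

The reduction has a parameter $h\ge0$. Theorem 3 uses $h=0$, and Section 4.2 uses larger values.

**Machines.** A *machine* has states $Q$, an initial state $s_0$, and a relation $\delta\subseteq Q\times\{0,1\}\times(Q\times\{0,1\}^3)^2$. It works on a circular binary tape of length $N$. A tuple $(s,b,s_1,b_1,r_1,l_1,s_2,b_2,r_2,l_2)\in\delta$ applies in state $s$ when $b$ is read. Its $j$-th successor configuration is obtained by writing $b_j$, moving the head by $r_j-l_j$, and entering $s_j$.

The initial configuration has state $s_0$, head position $0$, and an all-zero tape. The machine *survives* if this configuration belongs to a set in which every configuration has an applicable tuple with both successors in the set.

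Given $N_0\ge2$, let $N_{i+1}=2^{N_i}$. Acceptance by an alternating Turing machine that always halts reduces to survival: we hard-wire the input, let accepting states loop, and give rejecting states no tuples. By Chandra, Kozen, and Stockmeyer (1981), it is therefore $(h+1)$-ExpTime-hard to decide whether a given machine survives on a tape of length $N_h$, with $N_0$ given in unary. If $h$ is also given in unary, the problem is Tower-hard.

**Conflicts and tables.** We declare certain pairs $(R,S)$ of predicates to be *conflict pairs*, each with a *level*. A pair is *violated* if $R$ and $S$ intersect. The query $q$ has the disjunct $R(\bar x)\wedge S(\bar x)$ for each conflict pair.

A *table* is a predicate $P$ with an intended relation over the database constants. We give each tuple of each table a constant as its name. Let $A$ be the set of all database constants, and put $M_0(a)$ into $D$ for all $a\in A$. For a table $P$ of arity $m$, add the rule

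$$P(x_1,\dots,x_m)\to M_0(t)\wedge\bigwedge_{j\le m}\big(P_j(t,x_j)\wedge M_0(x_j)\big).$$

For $t,a\in A$, put $\overline{P_j}(t,a)$ into $D$ unless $t$ names a tuple of $P$ with $j$-th entry $a$. Each $(P_j,\overline{P_j})$ is a conflict pair. If $M_0=A$ in a model and these pairs are not violated, then $P$ is *sound*, that is, contained in its intended relation.

We use the tables $\delta$, $\mathsf{Neq}=\{(0,1),(1,0)\}$, and

$$\mathsf{Keep}=\{(z,b,b')\in\{0,1\}^3\mid z=1\text{ or }b=b'\}.$$

A constant $0$, $1$, or $s_0$ in a rule head abbreviates an existential variable restricted by a singleton table. The pairs of $\delta$ have level $h+1$, and those of all other tables have level $1$.

**Cells.** For $0\le i\le h$, the *cells* of level $i$ are $X_i=\{0,\dots,N_i-1\}\times\{0,1\}$. We regard these sets as disjoint, and write $\mathsf{pos}(c)$ for the first component of a cell $c$. Level $i$ has two predicates, with the intended relations

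$$
\begin{aligned}
\mathsf{Val}_i&=\{((p,b),b)\mid(p,b)\in X_i\}\\
\mathsf{Add}_i&=\{(c,c',d,o)\in X_i^2\times\{0,1\}^2\mid\mathsf{pos}(c)+d=\mathsf{pos}(c')+oN_i\}.
\end{aligned}
$$

Level $i$ is *exact* in an interpretation if some subset of the domain can be identified bijectively with $X_i$ so that both predicates are contained in their intended relations. We let $X_0\subseteq A$ and make $\mathsf{Val}_0$ and $\mathsf{Add}_0$ tables. Level $0$ is then exact whenever they are sound. At an exact level, $\mathsf{Add}_i(c',c,1,1)$ forces $\mathsf{pos}(c)=0$.

For $1\le i\le h+1$, we add the conflict pair $(\mathsf{Yes}_i,\mathsf{No}_i)$ of level $i$ and the rule

$$
\begin{aligned}
\mathsf{Read}_i(y,c,b)\to{}&\mathsf{Add}_{i-1}(c,e,0,0)\wedge\mathsf{Val}_{i-1}(e,b)\wedge\mathsf{Yes}_i(y,e)\wedge\mathsf{Neq}(b,b')\\
&\wedge\mathsf{Add}_{i-1}(c,e',0,0)\wedge\mathsf{Val}_{i-1}(e',b')\wedge\mathsf{No}_i(y,e').
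\end{aligned}
$$

**Lemma 6.** *Consider a model in which the tables other than $\delta$ are sound, level $i-1$ is exact, and $(\mathsf{Yes}_i,\mathsf{No}_i)$ is not violated. Then each element $y$ has a word $w_y\in\{0,1\}^{N_{i-1}}$ such that $\mathsf{Read}_i(y,c,b)$ implies $c\in X_{i-1}$ and $b=w_y(\mathsf{pos}(c))$.*

*Proof.* The rule forces $c\in X_{i-1}$ and $b\in\{0,1\}$. With $p=\mathsf{pos}(c)$, it yields $\mathsf{Yes}_i(y,(p,b))$ and $\mathsf{No}_i(y,(p,1-b))$. Reading both bits at one position would thus violate the pair. Positions that are never read are set to $0$. ∎

**Simulating the machine.** Writing $\mathsf{Read}$ for $\mathsf{Read}_{h+1}$ and $\mathsf{Add}$ for $\mathsf{Add}_h$, we add

$$
\begin{aligned}
M_0(x)\to{}&\mathsf{Add}(c',c,1,1)\wedge\mathsf{Conf}(s_0,c,y)\wedge\mathsf{Blank}(y,c)\\
\mathsf{Blank}(y,c)\to{}&\mathsf{Read}(y,c,0)\wedge\mathsf{Add}(c,c',1,z)\wedge\mathsf{Blank}(y,c')\\
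\mathsf{Conf}(s,c,y)\to{}&\mathsf{Read}(y,c,b)\wedge\delta(s,b,s_1,b_1,r_1,l_1,s_2,b_2,r_2,l_2)\\
&\wedge\mathsf{Step}(c,y,s_1,b_1,r_1,l_1)\wedge\mathsf{Step}(c,y,s_2,b_2,r_2,l_2)\\
\mathsf{Step}(c,y,s,b,r,l)\to{}&\mathsf{Read}(y',c,b)\wedge\mathsf{Add}(c,e,r,z)\wedge\mathsf{Add}(c',e,l,z')\\
&\wedge\mathsf{Conf}(s,c',y')\wedge\mathsf{Add}(u',u,1,1)\wedge\mathsf{Copy}(y,y',c,u)\\
\mathsf{Copy}(y,y',c,u)\to{}&\mathsf{Add}(c,c',1,z')\wedge\mathsf{Add}(u,u',1,z)\wedge\mathsf{Read}(y,c',b)\\
&\wedge\mathsf{Read}(y',c',b')\wedge\mathsf{Keep}(z,b,b')\wedge\mathsf{Copy}(y,y',c',u').
\end{aligned}
$$

**Lemma 7.** *If some model has $M_0=A$, violates no conflict pair, and is exact at level $h$, then the machine survives.*

*Proof.* All tables are sound. Using Lemma 6, take the configurations $(s,\mathsf{pos}(c),w_y)$ for which $\mathsf{Conf}(s,c,y)$ holds. The first two rules provide the initial configuration, and the third provides an applicable tuple.

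The $\mathsf{Step}$ rule writes the new bit, moves the head, and starts a $\mathsf{Copy}$ chain with $\mathsf{pos}(u)=0$. In the first $N_h-1$ steps of this chain we have $z=0$. Hence $w_y$ and $w_{y'}$ agree at all positions other than $\mathsf{pos}(c)$, and both successors belong to the set. ∎

For the converse, we define the *intended interpretation* $\mathcal G$. Its domain is the disjoint union of $A$, $X_1,\dots,X_h$, and the set $X_{h+1}=\{0,1\}^{N_h}$ of tapes. For $y\in X_i$ with $1\le i\le h$, let $w_y$ be the $N_{i-1}$-bit expansion of $\mathsf{pos}(y)$, least significant bit first. For a tape $y$, let $w_y=y$. Suppose first that the machine survives, with witnessing set $U$. Then $\mathcal G$ consists of $D$ and the following:

- The tables, $\mathsf{Val}_i$, and $\mathsf{Add}_i$ are as intended, and $P_j$ links the name of each tuple of $P$ to its $j$-th entry.
- For $y\in X_i$ and $c=(p,b)\in X_{i-1}$, we have $\mathsf{Read}_i(y,c,w_y(p))$. We have $\mathsf{Yes}_i(y,c)$ if $b=w_y(p)$, and $\mathsf{No}_i(y,c)$ otherwise.
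- $\mathsf{Conf}$ holds for the configurations in $U$, and $\mathsf{Step}$ for the moves that lead into $U$.
- $\mathsf{Blank}$ links the all-zero tape to all cells in $X_h$.
- $\mathsf{Copy}(y,y',c,u)$ holds if the tapes $y,y'$ agree outside position $\mathsf{pos}(c)-\mathsf{pos}(u)$ modulo $N_h$.

Choosing the intended witnesses shows that $\mathcal G$ satisfies all rules so far. It violates no conflict pair.

If the machine does not survive, we extend $\delta$, in $\mathcal G$ only, by a tuple that loops on the initial configuration. We use the constant $0$ as its name and proceed as before. Then $\mathcal G$ still satisfies $D$ and the rules, and only pairs of $\delta$ can be violated.

*Proof of Theorem 3.* Let $h=0$ and minimize only $M_0$. Every model has $M_0\supseteq A$. On any domain, interpreting each predicate as the set of all tuples over $A$ gives a model. The minimal models are thus those with $M_0=A$. By Lemma 7 and the construction of $\mathcal G$, a countermodel exists iff the machine survives. Only $D$ depends on the machine and on $N_0$, which gives ExpTime-hardness in data complexity.

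For combined complexity, let $N_0=2^m$ with $m$ in unary. Represent a cell by $m+1$ bits, and replace each variable for a cell by $m+1$ variables. In place of the tables $\mathsf{Val}_0$ and $\mathsf{Add}_0$, use

$$
\begin{aligned}
\mathsf{Val}_0(\bar p,b,b')&\to\mathsf{Eq}(b,b')\wedge\textstyle\bigwedge_{j<m}\mathsf{Eq}(p_j,p_j)\\
\mathsf{Add}_0(\bar p,b,\bar p',b',k_0,k_m)&\to\mathsf{Eq}(b,b)\wedge\mathsf{Eq}(b',b')\wedge\textstyle\bigwedge_{j<m}\mathsf{Half}(p_j,k_j,p'_j,k_{j+1}).
\end{aligned}
$$

Here $\mathsf{Eq}=\{(0,0),(1,1)\}$ and $\mathsf{Half}=\{(p,k,p',k')\in\{0,1\}^4\mid p+k=p'+2k'\}$ are tables. These heads define exactly the intended relations, so the argument is unchanged. The tape now has exponential length, which gives 2ExpTime-hardness. ∎

## 4 Clique-Guarded Rules

### 4.1 Upper Bounds

**Theorem 4.** *For ontologies whose rules have clique-guarded shapes, UCQ evaluation is in Tower w.r.t. combined complexity. It is elementary for every fixed ontology, pattern, and query.*

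Let $\mathcal J$ be a model of $\mathcal K$, and let $f:\Delta\to\Delta^{\mathcal J}$ be a surjection that fixes the constants. The *pullback* of $\mathcal J$ along $f$ has domain $\Delta$ and satisfies $R(\bar d)$ iff $\mathcal J\models R(f(\bar d))$. It is a model of $\mathcal K$, because matches of bodies compose with $f$ and witnesses lift along $f$. This and the next lemma hold for arbitrary rules.

**Lemma 8.** *Let $\mathcal I$ and $\mathcal J$ be models of $\mathcal K$ that realize the same types. Let $e:\Delta^{\mathcal J}\to\Delta^{\mathcal I}$ be an injection that preserves types and fixes the constants. If $\mathcal I$ is minimal, then so is $\mathcal J$.*

*Proof.* Extend $e^{-1}$ to a type-preserving surjection $f:\Delta^{\mathcal I}\to\Delta^{\mathcal J}$. If $\mathcal J'<\mathcal J$ is a model, let $\mathcal I'$ be its pullback along $f$. The type pairs of $(\mathcal I,\mathcal I')$ are those of $(\mathcal J,\mathcal J')$, so $\mathcal I'<\mathcal I$. ∎

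**Lemma 9.** *Let all rules of $\Sigma$ have clique-guarded shapes. Let $\mathcal I$ be a model of $\mathcal K$ that falsifies $q$, and let $C$ be finite with $\mathsf{ind}(D)\subseteq C\subseteq\Delta^{\mathcal I}$. Then some model $\mathcal J$ of $\mathcal K$ falsifies $q$, contains $C$ with the same types, and realizes outside $C$ the same set of types as $\mathcal I$. Its size is bounded by a fixed elementary function of $|C|$ and the input size.*

*Proof of Theorem 4.* Let $\mathcal I$ be a countermodel and $C_0=\mathsf{ind}(D)$. Given $C_i$, obtain $\mathcal J_i$ from Lemma 9. If no type has more instances outside $C_i$ in $\mathcal J_i$ than in $\mathcal I$, then $\mathcal J_i$ is a countermodel by Lemma 8.

Otherwise, some type occurs outside $C_i$ in $\mathcal I$, but fewer than $|\Delta^{\mathcal J_i}|$ times. Add all its instances to $C_i$ to obtain $C_{i+1}$. This type no longer occurs outside $C_{i+1}$, so there are at most $\nu$ such rounds.

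We obtain a countermodel whose size is bounded by $\nu+1$ iterations of a fixed elementary function. It can be found, and checked for minimality, by exhaustive search. The number $\nu$ is at most exponential in the input, and constant for data complexity. ∎

### 4.2 Lower Bounds

**Theorem 5.** *Let $\sigma$ be any cyclic shape. UCQ evaluation for plain ontologies in $\mathcal L(\{\sigma\})$ is Tower-hard. For every $h\geq 1$, it is $(h+1)$-ExpTime-hard for a fixed ontology, pattern, and query. No fixed predicates are needed.*

We continue the construction of Section 3.3 with $h\ge1$. So far, conflicts are visible only to the query. A cycle makes them visible to the ontology, and minimization can then enforce exact levels of growing size.

**Detecting conflicts.** Let $(R,S)$ be a conflict pair of level $i\le h$. All such pairs are binary. Take a body $\varphi$ of shape $\sigma$ whose predicates are fresh and pairwise distinct. Let $x_1,\alpha_1,x_2,\dots,x_m,\alpha_m,x_1$ be a simple cycle in it, where $m\ge2$. Let $\theta$ replace $x_1$ by $x$ and every other variable by $y$. With $z$ a new variable, add

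$$R(x,y)\to\theta(\varphi\setminus\{\alpha_m\}),\qquad S(x,y)\to\theta(\alpha_m),\qquad\varphi\to B_i(z).$$

If the pair is violated in a model, then $\varphi$ has a match and $B_i$ is non-empty.

Conversely, suppose that the predicates of $\varphi$ contain only what the first two rules require, and let $f$ be a match of $\varphi$. The atom $\alpha_1$ gives $R(f(x_1),f(x_2))$. The atoms $\alpha_2,\dots,\alpha_{m-1}$ give $f(x_2)=\dots=f(x_m)$. The atom $\alpha_m$ gives $S(f(x_1),f(x_m))$. So the pair is violated.

**Building the levels.** Let the table $\mathsf{Carry}$ contain $(d,o,z,k,b,b',k')\in\{0,1\}^7$ if there is a bit $u$ with $b+k=b'+2u$ such that

- $z=0$ and $k'=u$, or
- $z=1$, $u=o$, and $k'=d$.

For $1\le i\le h$, add the conflict pair $(\mathsf{Val}_i,\mathsf{NVal}_i)$ of level $i$ and the rules

$$
\begin{aligned}
\mathsf{Val}_i(y,b)\to{}&M_i(y)\wedge\mathsf{Neq}(b,b')\wedge\mathsf{NVal}_i(y,b')\\
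\mathsf{Add}_i(y,y',d,o)\to{}&M_i(y)\wedge M_i(y')\wedge\mathsf{Add}_{i-1}(c',c,1,1)\wedge W_i(y,y',d,o,c,d)\\
W_i(y,y',d,o,c,k)\to{}&\mathsf{Read}_i(y,c,b)\wedge\mathsf{Read}_i(y',c,b')\wedge\mathsf{Add}_{i-1}(c,c',1,z)\\
&\wedge\mathsf{Carry}(d,o,z,k,b,b',k')\wedge W_i(y,y',d,o,c',k')\\
M_0(x)\to{}&M_i(y)\\
M_i(y)\to{}&\mathsf{Add}_i(y,y_0,1,o)\wedge\mathsf{Val}_i(y_0,0)\wedge\mathsf{Add}_i(y,y_1,1,o)\wedge\mathsf{Val}_i(y_1,1).
\end{aligned}
$$

We add the disjuncts $B_i(z)$ to $q$ and minimize

$$M_0\prec B_1\prec M_1\prec\dots\prec B_h\prec M_h.$$

**Lemma 10.** *Let $1\le i\le h$. Consider a model in which $M_0=A$, no pair of level at most $i$ is violated, and level $i-1$ is exact. Then $|M_i|\ge|X_i|$, and if equality holds, then level $i$ is exact.*

*Proof.* All tables other than $\delta$ are sound, so Lemma 6 applies. Let $N=N_{i-1}$. For $y\in M_i$, put $p_y=\sum_{j<N}w_y(j)2^j$. By the first rule, there is at most one $b$ with $\mathsf{Val}_i(y,b)$, and it is a bit. Call it $b_y$, with $b_y=0$ if there is none. Define $\lambda:M_i\to X_i$ by $\lambda(y)=(p_y,b_y)$.

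An atom $\mathsf{Add}_i(y,y',d,o)$ starts a $W_i$ chain at position $0$ with carry $d$. Its first $N$ steps visit the positions $0,\dots,N-1$, and $z=1$ only in the last of them. They yield bits $k_0=d,k_1,\dots,k_N=o$ with

$$w_y(j)+k_j=w_{y'}(j)+2k_{j+1}\qquad(j<N).$$

Multiplying by $2^j$ and summing gives $p_y+d=p_{y'}+oN_i$. Thus $\lambda$ maps $\mathsf{Add}_i$ and $\mathsf{Val}_i$ into their intended relations.

By the last two rules, the range of $\lambda$ is non-empty, and with any cell at position $p$ it contains both cells at position $p+1$ modulo $N_i$. So $\lambda$ is onto. If $|M_i|=|X_i|$, it is a bijection. ∎

Extend $\mathcal G$ by setting $M_i=X_i$ and $\mathsf{NVal}_i=\{((p,b),1-b)\mid(p,b)\in X_i\}$ for $1\le i\le h$. Let $W_i(y,y',d,o,c,k)$ hold if $\mathsf{Add}_i(y,y',d,o)$ holds, $c\in X_{i-1}$, and $k$ is the carry into bit $\mathsf{pos}(c)$ when adding $d$ to $\mathsf{pos}(y)$. Then $\mathcal G$ also satisfies the five rules above.

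Let $g$ map $\Delta^{\mathcal G}$ into a set $\Delta\supseteq A$, fixing $A$ pointwise. We define $g(\mathcal G)$ on the domain $\Delta$. It contains the $g$-images of all facts of $\mathcal G$, and the predicates of the bodies $\varphi$ contain only what their two linear rules require. We set $B_i=\Delta$ if a pair of level $i$ is then violated, and $B_i=\emptyset$ otherwise.

This is a model of $\mathcal K$. The detection rules hold by construction. Every other rule is linear and repeats no variable in its body, so each match of its body lifts to $\mathcal G$. Moreover, if $1\le i\le h$ and $g$ is injective on each of $X_1,\dots,X_i$, then no pair of level at most $i$ is violated, and $B_1,\dots,B_i$ are empty.

*Proof of Theorem 5.* We show that a countermodel exists iff the machine survives on a tape of length $N_h$.

"$\Rightarrow$". Let $\mathcal I$ be a countermodel. It violates no pair, and all $B_i$ are empty. Comparing it with any $g(\mathcal G)$ on its domain shows that $M_0^{\mathcal I}=A$. So level $0$ is exact.

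We prove by induction on $i\geq 1$ that $|M_i^{\mathcal I}|=|X_i|$ and that level $i$ is exact. Lemma 10 gives $|M_i^{\mathcal I}|\ge|X_i|$. Choose $g:\Delta^{\mathcal G}\to\Delta^{\mathcal I}$ that fixes $A$, maps $X_j$ bijectively onto $M_j^{\mathcal I}$ for $1\le j<i$, and maps $X_i$ injectively into $M_i^{\mathcal I}$. Then $g(\mathcal G)$ agrees with $\mathcal I$ on all minimized predicates before $M_i$. By minimality, $g(X_i)=M_i^{\mathcal I}$, and Lemma 10 shows that level $i$ is exact. The machine thus survives by Lemma 7.

"$\Leftarrow$". If the machine survives, then $\mathcal I=\mathrm{id}(\mathcal G)$ is a model that falsifies $q$. Suppose that $\mathcal J<\mathcal I$ is a model, and consider the first minimized predicate on which they differ. It is not $M_0$, because of $D$, and it is not one of the empty $B_i$. So it is some $M_i$ with $i\ge1$.

In $\mathcal J$ we then have $M_0=A$, and $B_1,\dots,B_i$ are empty, so no pair of level at most $i$ is violated. Also $M_j^{\mathcal J}=X_j$ for $1\le j<i$. Applying Lemma 10 to the levels $1,\dots,i$ in turn gives $|M_i^{\mathcal J}|\ge|X_i|$. This contradicts $M_i^{\mathcal J}\subsetneq X_i$.

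The ontology, pattern, and query depend only on $h$ and $\sigma$, and the whole instance is computable in polynomial time. Both lower bounds follow. ∎

## 5 Beyond Clique-Guarded Rules

**Theorem 6.** *Let $\sigma$ be a shape that is not clique-guarded. UCQ evaluation is undecidable for a fixed plain ontology in $\mathcal L(\{\sigma\})$, a fixed query, and a fixed pattern without preferences. The ontology can be chosen non-recursive if one predicate is fixed. If recursion is admitted, no predicate needs to be fixed.*

*Proof.* We reduce from the problem of tiling $\mathbb N\times\mathbb N$ with a non-empty set $\Gamma$ of tiles under horizontal and vertical constraints $H,V\subseteq\Gamma^2$ (Berger 1966).

Take a body $\varphi$ of shape $\sigma$ with fresh and pairwise distinct predicates. Let $u,v$ be marked variables that share no atom. Let $\theta$ replace $u$ and $v$ by $x$, and all other variables by $z$. The ontology is

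$$
\begin{aligned}
F(x)&\to S(x,y)\wedge M(x)\wedge M(y)\wedge O(z)\wedge\theta(\varphi)\\
\varphi&\to T(u,v,t)\wedge\mathsf{Tile}(t).
\end{aligned}
$$

We fix $F$ and minimize $M$, $O$, and $\mathsf{Tile}$. The database contains $F(a)$ and $O(a)$ for a constant $a\notin\Gamma$, the facts $\mathsf{Tile}(t)$ for $t\in\Gamma$, and the complements $\overline H,\overline V$ of $H,V$ in $\Gamma^2$. The query has the two disjuncts

$$
\begin{aligned}
&T(x,y,t)\wedge S(x,x')\wedge T(x',y,t')\wedge\overline H(t,t')\\
&T(x,y,t)\wedge S(y,y')\wedge T(x,y',t')\wedge\overline V(t,t').
\end{aligned}
$$

Every model has $M\supseteq F$, $O\supseteq\{a\}$, and $\mathsf{Tile}\supseteq\Gamma$. For every domain and every $F\ni a$, equality in all three is achieved by making the varying predicates total. The minimal models are thus exactly the models with $M=F$, $O=\{a\}$, and $\mathsf{Tile}=\Gamma$.

In such a model, the witness for $y$ is again in $F$, and the witness for $z$ is $a$. Hence there is an infinite $S$-walk $a=a_0,a_1,\dots$ in $F$. Since no atom contains both $u$ and $v$, mapping $u$ to $a_i$, $v$ to $a_j$, and all other variables to $a$ is a match of $\varphi$. We obtain tiles $t_{ij}$ with $T(a_i,a_j,t_{ij})$. If the query is false, they form a tiling.

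Conversely, a tiling gives a countermodel on $\mathbb N\uplus\Gamma$ with $a=0$. We let $F=M=\mathbb N$, let $S$ be the successor relation and $T$ the graph of the tiling, and make the predicates of $\varphi$ total on $\mathbb N$. The remaining predicates are as in $D$.

For the version without fixed predicates, replace $M(x)\wedge M(y)$ by $F(y)$ and let $F$ vary. The same argument applies. ∎

For the body $F(u)\wedge F(v)$, the predicate $O$ is not needed, and the two rules can be merged into

$$F(u)\wedge F(v)\to S(u,y)\wedge M(u)\wedge M(y)\wedge T(u,v,t)\wedge\mathsf{Tile}(t).\tag{$*$}$$

No variable occurs twice in this body, so the rule is sticky. The predicate $F$ does not occur in the head, so the rule is also non-recursive, weakly acyclic, and weakly guarded. Replacing $M(u)\wedge M(y)$ by $F(y)$ preserves stickiness.

**Corollary 1.** *With one fixed and two minimized predicates, UCQ evaluation is undecidable for a single rule that is non-recursive, weakly acyclic, sticky, and weakly guarded. With one minimized predicate and none fixed, it is undecidable for a single sticky rule.*

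Classical query entailment is semi-decidable for all rules. Under circumscription, even this is lost.

**Theorem 7.** *UCQ evaluation for arbitrary circumscribed ontologies is $\Pi^0_2$-complete. Hardness holds for a fixed non-recursive plain ontology, a query with one atom, and a fixed pattern with preferences and one fixed predicate.*

## 6 Conclusion

Among the languages that extend linear rules by a set of shapes, acyclicity separates 2ExpTime from Tower, and clique-guardedness separates decidability from undecidability. Some finer questions remain open. We have not determined which of the undecidable languages are $\Pi^0_2$-complete. Our lower bounds use linear rules of arity above two, and the classification under small arity bounds may differ. Finally, shapes ignore which predicates in a rule coincide, so they do not distinguish transitivity from arbitrary composition. A classification that does would be of interest for DLs with transitive roles.

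## A Proofs for Section 2

*Proof of Lemma 1.* Let $q=q_1\vee\dots\vee q_m$, where the $q_i$ share no variables, and call two constants of $D$ $0$ and $1$. For each predicate $R$ in $q$, add the rule $R(\bar x)\to R'(\bar x,f)\wedge\mathsf{True}(f)$ and the fact $R'(0,\dots,0)$. Also add $\mathsf{True}(1)$, $\mathsf{False}(0)$, and $\mathsf{Or}(a,b,\max(a,b))$ for $a,b\in\{0,1\}$. All new predicates vary except $\mathsf{True}$, which is minimized and incomparable to the other minimized predicates.

Obtain $q_i'$ from $q_i$ by replacing each $R(\bar x)$ with $R'(\bar x,f_i)$, and let

$$q'=\mathsf{False}(g_0)\wedge\bigwedge_{1\le i\le m}\big(q_i'\wedge\mathsf{Or}(g_{i-1},f_i,g_i)\big)\wedge\mathsf{True}(g_m).$$

Every model of $\mathcal K$ has a *canonical expansion* to a model of the new knowledge base, obtained by adding the new facts and $R'(\bar d,1)$ for each $R(\bar d)$. It has $\mathsf{True}=\{1\}$, the least possible value. Hence a model of the new knowledge base is minimal iff $\mathsf{True}=\{1\}$ and its reduct is a minimal model of $\mathcal K$.

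If the reduct of such a model satisfies $q_i$, then the model satisfies $q'$: use $f_i=1$ and map the other $q_j'$ to $0$. Conversely, a match of $q'$ in a canonical expansion maps some $f_i$ to $1$, and so yields a match of $q_i$. ∎

## B Proofs for Section 3

*Proof of Lemma 2.* Consider a rule with an acyclic and clique-guarded shape. We first show that some body atom $\alpha$ contains the frontier. This is clear for at most one frontier variable. Otherwise, let $\alpha$ contain two frontier variables $x,y$, and suppose that it misses a third one, $z$. Let $\beta$ contain $x,z$ and let $\gamma$ contain $y,z$. If $\beta=\gamma$, then $x,\alpha,y,\beta$ form a cycle. If not, then $x,\alpha,y,\gamma,z,\beta$ do. Both cases contradict acyclicity.

Root the tree that contains $\alpha$ at $\alpha$, and root every other tree of the forest at a variable. For each atom $\beta\ne\alpha$ with parent variable $y$, let $\hat\beta=U_\beta(y)$ with $U_\beta$ fresh. Add the simple rule

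$$\beta\wedge\bigwedge\{\hat\gamma\mid\gamma\text{ is a grandchild of }\beta\}\to\hat\beta.$$

Replace the original body by $\alpha$ together with all $\hat\gamma$ such that $\gamma$ is a grandchild of $\alpha$ or a child of a root variable.

In a model of the new rules, a match of the old body satisfies every $\hat\beta$, by induction from the leaves. So the old rule holds. Conversely, take a model of the old rule, and let $U_\beta$ consist of the values of the parent of $\beta$ under matches of the atoms in the subtree of $\beta$. Each such subtree shares only that parent variable with the other atoms, so these matches can be combined. The added rules therefore hold, and every match of the new body extends to a match of the old one. ∎

*Proof of Lemma 5.* "$\Rightarrow$". Let $\mathcal I$ witness (I). Choose up to $\ell$ elements outside $C$ and give them distinct names. Let $\mathcal B$ be the subinterpretation induced by them and $C$. Let $S$ consist of all pieces $(p,f)$ over $\Delta^{\mathcal B}$ such that $f$ extends to a match of $p$ in $\mathcal I$.

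Point 1 of Definition 2 holds because $\mathcal I\not\models q$. Point 2 holds because each $p_j$ shares only variables from $\partial p_j$ with the other parts, so the matches can be combined.

We claim that all mosaics obtained in this way are good in the set that they form. Given a match of a body, choose witnesses for the head in $\mathcal I$. Together with the image of the frontier, these are at most $\ell$ elements. Naming those outside $C$, while keeping the names of the frontier elements, gives a successor. Hence none of these mosaics is removed, and each satisfies $D$.

"$\Leftarrow$". Build a tree of remaining mosaics whose root satisfies $D$. For each node and each match of a rule body in it, attach a successor. The two nodes share the set $Z$, and all other elements of the successor are replaced by fresh copies. The nodes that contain a given element then form a connected subtree and agree on its type. Let $\mathcal I$ be the union of the interpretations $\mathcal B_v$ at all nodes $v$. It satisfies $D$ and has the types required by (I).

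Consider a match of a rule body in $\mathcal I$. The image of the guard belongs to some $\mathcal B_v$. Every type of $\mathcal I$ occurs in $C$, so the variables outside the guard can be remapped into $C$. This gives a match in $\mathcal B_v$ with the same frontier values, and a child of $v$ satisfies the head. Thus $\mathcal I\models\Sigma$.

It remains to show that $\mathcal I\not\models q$.

**Claim.** Let $p$ be a non-empty subset of a CQ in $q$. If $f$ matches $p$ in the union of the subtree at $v$, and $f(\partial p)\subseteq\Delta^{\mathcal B_v}$, then $(p,f|_{\partial p})\in S_v$.

Assign each atom of $p$ to a node of the subtree that contains its image. We use induction on the largest distance from $v$ to such a node. Let $p_0$ consist of the atoms assigned to $v$. Group the others into non-empty sets $p_1,\dots,p_m$ according to the child $v_j$ of $v$ in whose subtree they lie.

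Let $x\in\partial p_j$ with $j\ge1$. Then $f(x)$ occurs in the subtree at $v_j$. It also occurs outside that subtree, because $x$ belongs to $\partial p$ or to another part. By connectedness, $f(x)$ is in the set $Z$ shared by $v$ and $v_j$. The induction hypothesis gives $(p_j,f|_{\partial p_j})\in S_{v_j}$, and the definition of successors puts this piece into $S_v$. Point 2 of Definition 2 now proves the claim.

A match of a CQ $q_0$ from $q$ would thus put $(q_0,\emptyset)$ into the mosaic at the root, contradicting Point 1. ∎

## C Proofs for Section 4

Formulas of the clique-guarded negation fragment CGNFO are built from atoms and equalities using $\wedge$, $\vee$, $\exists$, and restricted negation. Formulas with at most one free variable may be negated freely. Other negations take the form $\alpha\wedge\neg\chi$, where $\alpha$ is a conjunction of atoms and any two free variables of $\chi$ share an atom of $\alpha$. We use the following theorem of Bárány, ten Cate, and Segoufin (2015), which builds on Bárány, Gottlob, and Otto (2014): *every satisfiable CGNFO sentence $\chi$ has a model of size at most $2^{2^{|\chi|^{O(1)}}}$.*

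*Proof of Lemma 9.* If $\Delta^{\mathcal I}=C$, take $\mathcal J=\mathcal I$. Otherwise we move $C$ into the signature. For each predicate $R$ and each way $\pi$ of filling some, but not all, of its positions with elements of $C$, introduce a predicate $R_\pi$ for the remaining positions. Interpretations of the $R_\pi$ on a domain disjoint from $C$ correspond exactly to the proper extensions of $\mathcal I|_C$.

Translate $\Sigma$ and $\neg q$ accordingly. Each quantified variable is either instantiated by an element of $C$ or ranges over the elements outside $C$. Ground atoms are replaced by their truth values in $\mathcal I$, atoms $\top(x)$ by $x=x$, and other atoms by $R_\pi$ atoms. Each rule becomes a conjunction of sentences $\neg\exists\bar x\,(\varphi'\wedge\neg\psi')$ with $\psi'$ existential positive. Any two remaining frontier variables still share an atom of $\varphi'$. So these sentences are in CGNFO, as is the translation of $\neg q$.

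Add a sentence stating that exactly those types are realized that $\mathcal I$ realizes outside $C$. It negates only formulas with at most one free variable. The resulting sentence has size $(|C|+1)^{O(n)}$, with $n$ the input size, and $\mathcal I$ shows that it is satisfiable. It thus has a model of elementary size. Adding $\mathcal I|_C$ back gives $\mathcal J$, which satisfies $D$ because $\mathsf{ind}(D)\subseteq C$. ∎

## D Proofs for Section 5

*Proof of Theorem 7.* **Upper bound.** A countermodel has a countable elementary subinterpretation that contains the constants. By Lemma 8, this is again a countermodel. The *profile* of a countable interpretation lists the types of the constants and, for each type $t$, the number $n_t\in\mathbb N\cup\{\omega\}$ of its anonymous instances.

A profile is described by a decidable set of first-order sentences with equality. By the completeness and Löwenheim–Skolem theorems, it is therefore a $\Pi^0_1$ condition that $\mathcal K$ has a model with a given profile. The same holds for $\mathcal K\wedge\neg q$.

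Let $\mathcal I$ be a countable model. Up to renaming, the types of a model $\mathcal J<\mathcal I$ are given by the types of the constants and a matrix $(n_{t,t'})$ as in Lemma 4, with row sums $n_t$. In a row with $n_t=\omega$, every non-zero entry can be raised to $\omega$. Indeed, this leaves the type pairs unchanged, and a pullback of $\mathcal J$ realizes the new column sums.

Only finitely many matrices remain, and they can be computed from the profile of $\mathcal I$. Non-minimality is thus a finite disjunction of $\Pi^0_1$ conditions on the profile. A countermodel exists iff some profile satisfies a $\Pi^0_1$ condition and a $\Sigma^0_1$ condition, so evaluation is in $\Pi^0_2$.

**Lower bound.** Consider deterministic Turing machines that run forever on the empty tape and never repeat a configuration. It is $\Pi^0_2$-hard to decide whether such a machine enters a given non-initial state infinitely often, by reduction from the infinity problem for recursively enumerable sets.

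The usual encoding of computations gives $(\Gamma,H,V)$, a tile $t_0$, and a set $\Gamma_*\subseteq\Gamma$ with the following properties. There is exactly one tiling $\tau$ of $\mathbb N\times\mathbb N$ with $\tau(0,0)=t_0$. Its $j$-th row encodes the $j$-th configuration, and contains a tile from $\Gamma_*$ iff that configuration has the given state. Call such rows *marked*. The rows are pairwise distinct, and row $0$ is unmarked.

Extend the database of Theorem 6 by $\mathsf{NotFirst}(t)$ for $t\in\Gamma\setminus\{t_0\}$ and $\mathsf{Star}(t)$ for $t\in\Gamma_*$. The ontology consists of $(*)$, the rule $q_0\to B(z)$ for each of the two CQs $q_0$ in that proof, and

$$O(x)\wedge T(x,x,t)\wedge\mathsf{NotFirst}(t)\to B(z),\qquad T(x,y,t)\wedge\mathsf{Star}(t)\to P(y).$$

It is non-recursive. We fix $F$, minimize $M\prec\mathsf{Tile}\prec B\prec P$, and use the query $B(z)$.

Call a model *clean* if $M=F$, $\mathsf{Tile}=\Gamma$, and $B=\emptyset$. As in Theorem 6, minimal models satisfy the first two equations, so every countermodel is clean. In a clean model, choose an $S$-walk $a=a_0,a_1,\dots$ in $F$, and for all $d,e\in F$ a tile $t(d,e)$ with $T(d,e,t(d,e))$. Since $B$ is empty, $t(a_i,a_j)=\tau(i,j)$. As the rows are distinct, so are the $a_j$. Moreover, $a_j\in P$ whenever row $j$ is marked.

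Suppose that finitely many rows are marked. Take the clean model with $F=\mathbb N$ that represents $\tau$, with $P$ the set of marked rows. A smaller model would be clean and have fewer elements in $P$, which we have just shown to be impossible. So a countermodel exists.

Now suppose that infinitely many rows are marked and that $\mathcal I$ is a countermodel. Let $p_0,p_1,\dots$ list the $a_j$ for marked $j$. Define $f:F^{\mathcal I}\to\mathbb N$ by $f(p_i)=i$ and $f(d)=0$ for all other $d$, including $a$. Define $\mathcal J$ on the same domain by

$$
\begin{aligned}
S^{\mathcal J}&=\{(d,e)\mid f(e)=f(d)+1\}\\
T^{\mathcal J}&=\{(d,e,\tau(f(d),f(e)))\mid d,e\in F^{\mathcal I}\}\\
P^{\mathcal J}&=\{d\mid\text{row }f(d)\text{ is marked}\}.
\end{aligned}
$$

Interpret $F$, $M$, $\mathsf{Tile}$, and $B$ as in $\mathcal I$, and the other predicates as in $D$. Then $\mathcal J$ is a clean model with $P^{\mathcal J}\subseteq\{p_1,p_2,\dots\}\subsetneq P^{\mathcal I}$, which contradicts the minimality of $\mathcal I$.

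Hence the query is entailed iff the machine enters the given state infinitely often. ∎
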